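# Sharp sparsity regret bounds for XNOR-nets++

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized convolutional networks are cheap to evaluate, and sparse scaling factors make them cheaper still. We study the cost of learning them online under the cross-entropy loss. Chee and Loustau stated a regret bound of order $\sqrt T$, up to logarithms, that charges every binary weight. We give a procedure with no tuning parameter whose regret has three leading terms: $\log 2$ per binary weight joining two live channels, $\frac12\log T$ per non-zero output coefficient, and a first-layer term, which is logarithmic in the inverse margin and bounded for quantized inputs. Some term of the last kind is necessary: on unrestricted real inputs the regret can be linear, so the earlier statement fails there. We then prove a lower bound for prescribed depth, widths and kernels. It shows that all three leading constants are optimal, and it gives the minimax regret of deep and wide XNOR-nets++ up to a factor $1+o(1)$.

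## 1 Introduction

Most of the energy spent by a convolutional network goes into multiplications and memory accesses. Binarization replaces the multiplications by bitwise operations [2, 3]. In XNOR-nets++ [4], the output of each binary convolution is rescaled by a learned rank-one tensor, while the first and last layers stay real-valued. A vanishing scaling factor can switch off a whole channel, so sparse scaling is also a form of pruning.

Chee and Loustau [1] studied these networks on deterministic sequences. Their main result [1, Theorem 3.2] bounds the regret of a Gibbs forecaster against a network $\mathbf w$ with bounded weights by

$$\frac1\lambda\Bigg[\sum_{w\in\{\mathbf w^{\rm real},\mathbf w^{\rm scale}\}}\|w\|_0\log\Big(1+\frac{\|w\|_1}{\tau\|w\|_0}\Big)+p_{\rm bin}\log2\Bigg]+O(\sqrt T).\tag{1}$$

Here $p_{\rm bin}$ is the total number of binary weights, and the proof calls for $\lambda$ and $\tau$ of order $T^{-1/2}$. They point out that $p_{\rm bin}$ can make the bound trivial and leave this dependence aside [1, Remark 5].

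Several other lines of work bear on the problem. For logistic regression, Bayesian mixtures have logarithmic regret [5, 6], and matching lower bounds are known [7]. For networks with sign activations, Daniely, Mehalel and Mossel [8] prove mistake bounds under a margin $\gamma$. Their bounds allow any width, but grow at least polynomially in $1/\gamma$ and give agnostic regret of order $\sqrt T$ for the zero-one loss. For i.i.d. data, Buzaglo et al. [9] and Harel et al. [10] use zero scaling factors to discard the weights of redundant neurons in quantized networks, at a price for each such neuron. We use the same idea.

On the side of lower bounds, Ji and Psaltis [11] estimate the VC dimension of two-layer binary networks up to a logarithmic factor. In [10], a specially designed network of depth 14 with weights in $\{0,1\}$ stores asymptotically one label per weight. The capacity results of Baldi and Vershynin [12] for general layered architectures concern real weights. To our knowledge, the minimax regret of deep binarized networks had not been determined.

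We make three contributions.

- **Upper bound.** Theorem 3.1 gives a regret bound that is logarithmic in $T$ and charges only the binary weights between live channels.
- **Correction.** Proposition 3.2 shows that (1) cannot hold on all real sequences. Our bound holds on all of them because it includes a first-layer term.
- **Optimality.** Theorem 3.3 matches the three leading terms, with their constants. Its main ingredient is a routing construction. By reserving logarithmically many channels per layer, an adversary can read the other hidden weights one at a time, although weights are shared and none can be zero.

As in [1], the results are information-theoretic, and we make no claim about the cost of computing the posterior.

## 2 Context and notations

### 2.1 Deep nets architecture

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=1$. The letter $C$ denotes absolute constants.

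Fix a depth $L\ge3$, a number of classes $K\ge2$, a number $M_0$ of input channels, and grids of positions $P_l=[h_l]\times[h'_l]$ for $0\le l\le L-1$. Layer $l$ has $\kappa_l$ kernel offsets. At offset $o\in[\kappa_l]$, position $u\in P_l$ reads position $\psi_l(u,o)\in P_{l-1}$. We assume that $\psi_l$ is injective in each argument separately. This covers unpadded convolutions with any stride or dilation, circular convolutions, and fully connected layers. Put
$$D=\max\{K,M_0,|P_0|,\dots,|P_{L-1}|\}.$$

An input is an array $x\in A^{[M_0]\times P_0}$, where the set $A\subseteq\mathbb R$ of pixel values is known and may be $\mathbb R$. A network computes

$$\begin{aligned}
x^{(1)}(k,u)&=\sum_{i,o}w_1(k,i,o)\,x(i,\psi_1(u,o))+b_1(k),\\
\sigma_l(k,u)&=\operatorname{sign}\big(a_{l,k}\,x^{(l)}(k,u)+a'_{l,k}\big),&&1\le l\le L-2,\\
x^{(l)}(k,u)&=\alpha_l(k)\beta_l(u^{1})\beta'_l(u^{2})\sum_{i,o}w_l(k,i,o)\,\sigma_{l-1}(i,\psi_l(u,o)),&&2\le l\le L-1,\\
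g_{\mathbf w}(x)&=\operatorname{softmax}\big(w_Lx^{(L-1)}+b_L\big),
\end{aligned}$$

where $u=(u^1,u^2)$. The weights $w_2,\dots,w_{L-1}$ are in $\{-1,1\}$. The scaling factors $\mathbf w^{\rm scale}=(\alpha_l,\beta_l,\beta'_l)_l$ are non-negative, and all other parameters are real. Batch normalization is taken in its inference form, an affine map on each channel, and we let its coefficients $a_{l,k},a'_{l,k}$ be free. The set $\mathcal W$ contains all these networks, with arbitrary numbers of hidden channels.

**Live channels.** A channel of layer 1 is *live* if its filter is non-zero. Channel $k$ of layer $l\ge2$ is live if $\alpha_l(k)\neq0$. Other channels are *dead*. Let $m_l$ be the number of live channels of layer $l$, let $n_l=\kappa_lm_{l-1}$ for $l\ge2$, and put
$$p(\mathbf w)=\sum_{l=2}^{L-1}\kappa_lm_lm_{l-1}.$$

The activation of a dead channel depends on neither the input nor the position. The binary convolution of layer $l$ therefore equals $z_l(k,u)+c_{l,k}$, where the integer $z_l(k,u)\in[-n_l,n_l]$ is the sum over live channels and $c_{l,k}$ is a constant.

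Absorbing these constants and the last scaling factors into the output layer, we write the logit of class $y$ as
$$v_{y,0}+\sum_{k\text{ live}}\ \sum_{u}v_{y,k,u}\,z_{L-1}(k,u).$$
We call $v=v(\mathbf w)$ the *head*, and set
$$d(\mathbf w)=\|v\|_0\le\|w_L\|_0+K,\qquad S(\mathbf w)=L+\|w_1\|_0+\|\mathbf w^{\rm scale}\|_0+d(\mathbf w).$$
Note that $\sum_lm_l\le S(\mathbf w)$.

**The first layer.** A live filter $k$ with $s_k$ non-zero weights has activation $\operatorname{sign}(\langle\theta,\xi\rangle+\theta_0)$, where $\xi\in A^{s_k}$ lists the pixels it reads. If $(\theta,\theta_0)=0$, we replace it by $(0,1)$. The margin of the filter on inputs $x_1,\dots,x_T$ is
$$\gamma_k=\min\Big\{1,\ \min_\xi\frac{|\langle\theta,\xi\rangle+\theta_0|}{\|(\theta,\theta_0)\|_\infty\max(1,\|\xi\|_\infty)}\Big\},$$
where $\xi$ runs over all rounds and positions.

Let $N_A(s)$ be the number of affine threshold functions on $A^s$, with $N_A(s)=\infty$ if $A$ is infinite. Define
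$$\Phi(\mathbf w)=\sum_{k\text{ live}}\min\big\{s_k\log(1/\gamma_k),\ \log N_A(s_k)\big\}.$$

For $A=\{0,\dots,Q-1\}$ with $Q\ge2$, it is classical (see [13]) that
$$Q^{s(s-1)/2}\le N_A(s)\le2Q^{s^2}.\tag{2}$$
The upper bound holds because $M$ points of $\mathbb R^s$ have at most $2\sum_{i\le s}\binom{M-1}{i}\le 2M^s$ affine dichotomies [14]. For the lower bound, represent a threshold function on the slice $\xi_s=0$ by an affine form with distinct values there. Varying $\theta_s$ then gives $Q^{s-1}+1$ different restrictions to the slice $\xi_s=1$.

**Descriptions.** Number the live channels of layer $l$ from $1$ to $m_l$. The function $g_{\mathbf w}$ is determined by its *description*, which consists of:

1. the numbers $m_1,\dots,m_{L-1}$;
2. the support and the coefficients $(\theta,\theta_0)$ of each live filter;
3. the $p(\mathbf w)$ binary weights between live channels;
4. for $2\le l\le L-2$, the supports of $\beta_l,\beta'_l$ and the *table*
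$$F_l(k,u,z)=\operatorname{sign}\big(a_{l,k}\alpha_l(k)\beta_l(u^1)\beta'_l(u^2)(z+c_{l,k})+a'_{l,k}\big),\tag{3}$$
indexed by $k\in[m_l]$, $u\in P_l$ and integers $|z|\le n_l$;
5. the head $v$.

### 2.2 PAC-Bayesian theory

PAC-Bayesian bounds compare a forecaster with an arbitrary distribution $\rho$ on the parameters, at a price given by its Kullback–Leibler divergence $\mathcal K(\rho,\pi)$ from a prior $\pi$. An online version appears in [15], and sparsity priors are developed in [16, 17].

We need only the basic inequality. Let $\ell_t$ be non-negative losses, let $\lambda>0$, and let $\pi_t$ have density proportional to $\exp(-\lambda\sum_{t'<t}\ell_{t'})$ with respect to $\pi$. Telescoping and Jensen's inequality give, for every $\rho$,

$$-\frac1\lambda\sum_{t=1}^T\log\mathbb E_{\pi_t}e^{-\lambda\ell_t}=-\frac1\lambda\log\mathbb E_\pi e^{-\lambda\sum_t\ell_t}\le\mathbb E_\rho\sum_{t=1}^T\ell_t+\frac{\mathcal K(\rho,\pi)}\lambda.\tag{4}$$

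### 2.3 Supervised online learning

At round $t$ the learner sees $x_t$, outputs a probability vector $\hat g_t$ on $[K]$, and then sees $y_t$. The loss is $\mathcal H(y,g)=-\log g(y)$. We write $\ell_t(\mathbf w)=\mathcal H(y_t,g_{\mathbf w}(x_t))$. On a deterministic sequence, the regret against $\mathbf w$ is
$$\mathcal R_T(\mathbf w)=\sum_{t=1}^T\mathbb E\,\mathcal H(y_t,\hat g_t)-\sum_{t=1}^T\ell_t(\mathbf w),$$
where the expectation is over the learner's randomization.

> **Algorithm 1.** Choose a prior and $\lambda>0$. At round $t$, form $\pi_t$ as in Section 2.2 and predict by one of the following rules.
>
> - *Mixture:* $\hat g_t=\mathbb E_{\mathbf w\sim\pi_t}\,g_{\mathbf w}(x_t)$.
> - *Two draws:* $\hat g_t=\frac12\big(g_{\mathbf w_t}(x_t)+g_{\mathbf w'_t}(x_t)\big)$, with $\mathbf w_t,\mathbf w'_t$ independent of law $\pi_t$.
> - *One draw:* $\hat g_t=g_{\mathbf w_t}(x_t)$, with $\mathbf w_t\sim\pi_t$.

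Prediction with one draw is the protocol of [1]. The use of two draws to obtain fast rates is due to Saad and Blanchard [18].

## 3 Sparsity regret bounds for XNOR-nets++

### 3.1 Sparsity regret bound for classification

Let $\mu(j)=1/((j+1)(j+2))$ for integers $j\ge0$. A *sparse subset* of a finite set is drawn by choosing its size with probability proportional to $\mu$, and then choosing uniformly among the subsets of that size.

Given $m_{l-1}$, $m_l$ and the supports of $\beta_l,\beta'_l$, let $\mathcal F_l$ be the finite set of tables (3) that occur in networks of $\mathcal W$ with these data. The prior $\pi$ draws a description as follows.

1. Draw $m_1,\dots,m_{L-1}$ independently from $\mu$.
2. For each filter, draw a sparse support in $[M_0]\times[\kappa_1]$, of size $s$ say. Draw $(\theta,\theta_0)$ uniformly on the boundary of $[-1,1]^{s+1}$. If $A$ is finite, then with probability $1/2$ use instead a representative of a uniformly chosen threshold function on $A^s$.
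3. Draw the binary weights uniformly.
4. For $2\le l\le L-2$, draw sparse supports for $\beta_l,\beta'_l$, and then a uniform table in $\mathcal F_l$.
5. Draw a sparse support for $v$, and on it independent coefficients with density $\frac12(1+|\cdot|)^{-2}$.

Every draw is computed by a network of $\mathcal W$ with at most $m_l$ live channels in layer $l$. Indeed, for each table, take a network in which it occurs. Copy its scaling and normalization in layer $l$, and its dead channels in layer $l-1$ with their outgoing weights. These choices do not interact across layers. In layer $L-1$ use unit scaling, and choose $w_L,b_L$ to obtain $v$.

Let $B(\mathbf w)$ be the largest loss over all labels and all sign patterns of the live channels of layer $L-2$. This is a function of the description. Let $\pi^B$ be $\pi$ conditioned on $B(\cdot)\le B$.

**Theorem 3.1.** *Writing $d=d(\mathbf w)$ and $S=S(\mathbf w)$, let*
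$$\begin{aligned}\operatorname{pen}(\mathbf w)&=p(\mathbf w)\log2+\frac d2\log T+\Phi(\mathbf w)+\operatorname{res}(\mathbf w),\\ \operatorname{res}(\mathbf w)&=2d\log(1+\|v\|_1)+CS\log(DS).\end{aligned}$$
*The following hold for every $T\ge1$ and every deterministic sequence.*

*(a) The mixture with prior $\pi$ and $\lambda=1$ satisfies, for all $\mathbf w\in\mathcal W$,*
$$\mathcal R_T(\mathbf w)\le\operatorname{pen}(\mathbf w).$$

*(b) Two draws with prior $\pi^B$ and $\lambda=1/(B+4)$ satisfy, whenever $B(\mathbf w)\le B-1$,*
$$\mathcal R_T(\mathbf w)\le(B+4)\operatorname{pen}(\mathbf w).$$

*(c) One draw with prior $\pi^B$ and $\lambda\le1$ satisfies, whenever $B(\mathbf w)\le B-1$,*
$$\mathcal R_T(\mathbf w)\le\frac{\operatorname{pen}(\mathbf w)}\lambda+\frac{\lambda B^2T}8.$$

**Remark 1.** For digital images $A$ is finite, so $\Phi$ is bounded independently of the sequence. The regret in (a) is then $\frac d2\log T+O(1)$ with no margin assumption, against $\sqrt T\log T$ in (1). Part (b) keeps a logarithmic rate with two forward passes per prediction. Part (c) has the form of (1). The quantity $B(\mathbf w)$ is bounded on the class considered in [1].

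**Remark 2.** We have $p(\mathbf w)\le p_{\rm bin}$ and $p(\mathbf w)\le S^2\max_l\kappa_l$. Sparsity of the real parameters therefore controls the binary term too, which answers [1, Remark 5]. Dead channels affect the bound only through the size of the biases $v_{y,0}$, inside a logarithm. The magnitudes of the scaling factors in layers $2,\dots,L-2$ do not appear.

**Remark 3.** Let $A=[0,1]$, and suppose that each pixel, given the rest of its image, has density at most $\Lambda$. Then for each fixed $\mathbf w$,
$$\mathbb E\,\Phi(\mathbf w)\le\|w_1\|_0\big(1+\log(4\Lambda D^3T)\big).$$
To see this, normalize $\|(\theta,\theta_0)\|_\infty=1$. If $\|\theta\|_\infty\le1/(2s_k)$, then $\gamma_k\ge1/2$. Otherwise a union bound gives $\mathbb P(\gamma_k<\varepsilon)\le4s_k\Lambda DT\varepsilon$. Integrate this tail and use $s_k\le D^2$.

### 3.2 Optimality for sparse XNOR-nets

We first show that a first-layer term cannot be avoided.

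**Proposition 3.2.** *Let $L=3$, $K=2$ and $A=[0,1]$, with one channel and one position per layer and identity normalization. For every $R>0$ there is $c_R>0$ with the following property. For every learner and every $T$, there are a deterministic sequence and a network $\mathbf w$, with real weights and scaling factors bounded by $R$, such that $\mathcal R_T(\mathbf w)\ge c_RT$.*

**Remark 4.** No algorithm can therefore achieve the sublinear bound (1) on all real sequences. The proof in [1] treats the first layer by a perturbation argument designed for ReLU, which does not pass through a sign. The obstruction is the classical one for thresholds [19].

Now fix budgets $m_1,\dots,m_{L-1}$, $s\ge1$ and $d$, and put
$$\bar p=\sum_{l=2}^{L-1}\kappa_lm_lm_{l-1},\qquad\bar S=L+sm_1+d+\sum_{l=2}^{L-1}(m_l+h_l+h'_l).$$
Consider the networks with at most $m_l$ live channels in layer $l$, at most $s$ non-zero weights per first-layer filter, $d(\mathbf w)\le d$, and $\|v\|_1\le(D\bar S)^2$. We study two scenarios.

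- **Margin.** Here $A=[0,1]$ and $0<\gamma\le1/8$. A sequence and a network form an *admissible pair* if all $\gamma_k\ge\gamma$. Put $\varphi=s\log(1/\gamma)$ and $q_0=s\log_2(1/\gamma)$.
- **Quantized.** Here $A=\{0,\dots,Q-1\}$ with $Q\ge2$, and all pairs are admissible. Put $\varphi=\log N_A(s)$ and $q_0=Q^s$.

The minimax regret $V_T$ is the infimum over all learners of the supremum of $\mathcal R_T(\mathbf w)$ over admissible pairs.

**Theorem 3.3.** *Let $r=20\lceil\log_2(L+\max_lm_l)\rceil+1$ and $q=\bar p+m_1q_0$. Assume that $L\ge4$, that $M_0\ge sm_1$, that $m_l>r$ for $l\le L-2$, and that*
$$2\le d\le1+\min(m_{L-1},\,m_{L-2}-r).$$
*In both scenarios, for all $T\ge200\,q\log(2q)$,*
$$\begin{aligned}
V_T&\le\bar p\log2+\frac d2\log T+m_1\varphi+C\bar S\log(D\bar S),\\
V_T&\ge p'\log2+\frac d2\log T+(m_1-r)\varphi-C(sm_1+d\log d),
\end{aligned}$$
*where $p'=\sum_{l=2}^{L-2}\kappa_l(m_l-r)(m_{l-1}-r)$.*

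**Corollary 3.4.** *Along any sequence of such problems with*
$$r=o\big(\min_{l\le L-2}m_l\big)\quad\text{and}\quad\kappa_{L-1}m_{L-1}m_{L-2}+\bar S\log(D\bar S)=o(\bar p),$$
*we have*
$$V_T=(1+o(1))\Big(\bar p\log2+\frac d2\log T+m_1\varphi\Big).$$
*The mixture attains this value without knowing the budgets, $\gamma$ or $T$.*

**Remark 5.** The two asymptotic conditions hold, for example, when all $m_l=m$, $M_0=sm$, the grids, $K$ and $s$ are bounded, $L\to\infty$ and $\log L=o(m)$. In the margin scenario each of the three terms can then dominate, so none of their constants can be lowered. By (2), a filter on quantized inputs has a cost of order $s^2\log Q$.

**Remark 6.** The lower bound omits the last binary layer, which forms a single affine map together with the head. We do not determine its exact price when it holds a constant fraction of the weights. The lower bound also needs enough input channels and rounds, as stated. We do not claim that parts (b) and (c) of Theorem 3.1 are optimal.

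## 4 Proofs

### 4.1 Proof of regret bounds

#### 4.1.1 Proof of Theorem 3.1

The first lemma shows that the hidden scaling factors, the normalization and the dead channels together have a finite cost.

**Lemma 4.1.** *For the data of a network $\mathbf w$ and $2\le l\le L-2$,*
$$\log|\mathcal F_l|\le C\big(m_l+\|\beta_l\|_0+\|\beta'_l\|_0\big)\log(DS).$$

*Proof.* We may assume $m_l\ge1$. We use Warren's bound [20] in the form given in [21]: $M$ real polynomials of degree at most $\Delta$ in $V\le M$ variables take at most $(8e\Delta M/V)^V$ sign patterns in $\{-,0,+\}^M$. By repeating polynomials if $M<V$, the bound $(8e\Delta M)^V$ holds in all cases.

Take as real variables the quantities $a_{l,k}\alpha_l(k)$, $c_{l,k}$ and $a'_{l,k}$, and the entries of $\beta_l,\beta'_l$ on their supports. Then $V=3m_l+\|\beta_l\|_0+\|\beta'_l\|_0$. A table (3) is determined by the signs of $M=m_l|P_l|(2n_l+1)\le3D^2S^2$ polynomials of degree at most 4. ∎

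**Lemma 4.2.** *Fix a sequence and a network $\mathbf w$ with $\Phi(\mathbf w)<\infty$. There is a distribution $\rho$ on descriptions, supported on $\{B(\cdot)\le B(\mathbf w)+1\}$, such that*
$$\mathbb E_\rho\sum_t\ell_t\le\sum_t\ell_t(\mathbf w)+\frac18,\qquad\mathcal K(\rho,\pi)\le\operatorname{pen}(\mathbf w)-\frac18.$$

*Proof.* We define $\rho$ as a product of three parts. By the chain rule, their divergences add up.

*Discrete part.* Under $\rho$, the widths, all supports, the binary weights and the tables are those of $\mathbf w$. A given subset of size $j$ of an $N$-element set has prior probability at least $\mu(j)N^{-j}$. All ground sets here have size at most $2D^2S$. The number of widths and supports is $O(S)$, and so is their total size. Together with Lemma 4.1, this shows that the discrete part contributes at most
$$p(\mathbf w)\log2+CS\log(DS).$$

*First layer.* Under $\rho$, filter $k$ follows its prior conditioned on having the same activations as in $\mathbf w$ at all rounds and positions. We bound the prior probability of this event by a standard volume argument.

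Normalize $\|(\theta,\theta_0)\|_\infty=1$ and keep one coordinate of modulus 1 fixed. Move each of the other $s_k$ coordinates by less than $\gamma_k/s_k$, staying in $[-1,1]$. The affine form changes by less than $\gamma_k\max(1,\|\xi\|_\infty)$, so no activation changes. The boundary of the cube has $2(s_k+1)$ faces of volume $2^{s_k}$. The event thus has probability at least
$$\frac12\max\Big\{\frac{(\gamma_k/(2s_k))^{s_k}}{2(s_k+1)},\ \frac1{N_A(s_k)}\Big\}.$$
The filters contribute at most $\Phi(\mathbf w)+CS\log(DS)$. Moreover, $\rho$-almost surely, the features $z_{L-1}$ equal those of $\mathbf w$ on every round.

*Head.* If $d=0$, keep the head equal to zero. Otherwise put $n=\max(1,n_{L-1})$ and $\delta=1/(2nd\sqrt T)$. Add independent uniform variables on $[-\delta,\delta]$ to the $d$ non-zero coefficients of $v$. On this box the prior density is at least $\big(8(1+\|v\|_1)^2\big)^{-d}$. The contribution to the divergence is therefore at most
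$$\frac d2\log T+d\log(8nd)+2d\log(1+\|v\|_1).$$

For any features in $[-n,n]$, the logits change by a centered random vector $\Delta$ with $\|\Delta\|_\infty\le1/(2\sqrt T)$. The loss changes by at most $2\|\Delta\|_\infty\le1$, which proves the claim on the support of $\rho$.

The second derivative of the loss in the direction $\Delta$ is the variance of the coordinates of $\Delta$ under a softmax distribution, so it is at most $\|\Delta\|_\infty^2$. The first-order term has mean zero. By Taylor's formula, the expected loss increases by at most $1/(8T)$ per round.

Adding the three contributions and enlarging $C$ completes the proof. ∎

If $B(\mathbf w)\le B-1$, then $\rho$ is supported on the event defining $\pi^B$, and so $\mathcal K(\rho,\pi^B)\le\mathcal K(\rho,\pi)$. Put $\Gamma_t=-\lambda^{-1}\log\mathbb E_{\pi_t}e^{-\lambda\ell_t}$. Since $\lambda\le1$, inequality (4) and Lemma 4.2 give in all three cases
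$$\sum_t\Gamma_t\le\sum_t\ell_t(\mathbf w)+\frac{\operatorname{pen}(\mathbf w)}\lambda.$$
It remains to compare the learner's loss with $\Gamma_t$.

In case (a) they are equal. In case (c), Hoeffding's lemma gives $\mathbb E_{\pi_t}\ell_t\le\Gamma_t+\lambda B^2/8$.

In case (b) we follow the variance argument of [18]. Let $\ell,\ell'\in[0,B]$ be the losses of the two draws. The learner loses
$$\frac{\ell+\ell'}2-\log\cosh\frac{\ell-\ell'}2.$$
For $x\ge0$ we have $\log\cosh x\ge x^2/(2+x)$, since comparing derivatives reduces this to $(2+x)^2\le2e^{2x}+2$. Hence the expected loss is at most
$$\mathbb E\ell-\frac{\mathbb E(\ell-\ell')^2}{8+2B}=\mathbb E\ell-\lambda\operatorname{Var}\ell.$$
Since $\lambda B\le1$ and $e^x\le1+x+x^2$ for $x\le1$, we also have $\log\mathbb Ee^{-\lambda(\ell-\mathbb E\ell)}\le\lambda^2\operatorname{Var}\ell$. This says that $\mathbb E\ell-\lambda\operatorname{Var}\ell\le\Gamma_t$. ∎

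### 4.2 Proof of lower bounds

By Jensen's inequality, replacing a randomized prediction by its mean does not increase the expected loss. We may therefore assume that the learner is deterministic.

#### 4.2.1 Proof of Proposition 3.2

Let $a=\min(R,1)$. For $\theta\in(0,1)$, take the first layer $ax-a\theta$, the binary weight $1$, the three scaling factors equal to $a$, $w_L=(a,-a)^\top$ and $b_L=0$. This network gives probability $1/(1+e^{-2a^4})$ to label 1 if $x\ge\theta$, and the same probability to label 2 if $x<\theta$.

Start from the interval $(0,1)$. At each round, present the midpoint of the current interval and choose a label to which the learner gives probability at most $1/2$. Keep the open left half if the label is 1, and the open right half otherwise. Any $\theta$ in the final interval agrees with all the labels. The claim follows with $c_R=\log\big(2/(1+e^{-2a^4})\big)>0$. ∎

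#### 4.2.2 Proof of Theorem 3.3

The upper bound follows from Theorem 3.1(a). For the lower bound we use a form of Shtarkov's argument [22].

**Lemma 4.3.** *Fix a rule that chooses $x_t$ from $y_1,\dots,y_{t-1}$. Let $\mathbb P_{\mathbf w}$ be the law of the labels when $y_t$ is drawn from $g_{\mathbf w}(x_t)$. Let $\mathcal G$ be a finite family of networks in the class, and let $(E_{\mathbf w})_{\mathbf w\in\mathcal G}$ be disjoint sets of label sequences with $\mathbb P_{\mathbf w}(E_{\mathbf w})\ge c$. If every sequence in $E_{\mathbf w}$ forms an admissible pair with $\mathbf w$, then $V_T\ge\log(c|\mathcal G|)$.*

*Proof.* A learner defines a probability $\hat{\mathbb P}(y)=\prod_t\hat g_t(y_t)$ on label sequences. If its regret is at most $V$ on admissible pairs, then $\hat{\mathbb P}\ge e^{-V}\mathbb P_{\mathbf w}$ on $E_{\mathbf w}$. Summing over these sets gives $1\ge e^{-V}c|\mathcal G|$. ∎

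We build $\mathcal G$ from networks with exactly $m_l$ channels in layer $l$ and all scaling factors equal to 1. Put $H=L-2$ and $\nu=(r-1)/20$.

In each layer $l\le H$, reserve $20\nu$ *control* channels. The others are the *data* channels, numbered $0,\dots,m_l-r$. Data channel 0 is the *hub*, and the other data channels are *free*. A binary weight in layers $2,\dots,H$ is *free* if it joins two free channels. There are $p'$ free weights.

A *unit* is a channel at a position, and it *fires* if its activation is $+1$. The *parent* of $u\in P_l$ is $\psi_l(u,1)$. Since $\psi_l(\cdot,1)$ is injective, distinct positions of a layer have distinct ancestors in $P_1$. Fix $u_{L-1}\in P_{L-1}$, and let $u_{l-1}$ be the parent of $u_l$ for each $l$.

An input has *state* $\varnothing$ if no data unit of layer $H$ fires. It has state $j$ if $(j,u_H)$ is the only data unit of that layer that fires.

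**Lemma 4.4 (Routing).** *Suppose that each free first-layer filter reads its own $s$ input channels at offset 1, and does not fire on $0\in A^s$. One can fix the other filters and the non-free weights of layers $2,\dots,H$, and choose a normalization for each value of the free weights, so that the following inputs exist.*

1. *For each free filter and each $\xi\in A^s$, an input with state $0$ if the filter fires on $\xi$, and state $\varnothing$ otherwise.*
2. *For each free weight, an input with state $\varnothing$ if the weight is $-1$, and with some other state if it is $+1$.*
3. *For each $j\in\{\varnothing,0,\dots,m_H-r\}$, an input with state $j$.*

*These inputs do not depend on the free filters or weights, except that testing a weight of layer 2 requires a point on which its source filter fires. On these inputs the fixed filters have margin $1/2$, and the free filters see only $0$ and the points just mentioned.*

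*Proof.* *First layer.* Each of the $r$ fixed filters reads one input channel of its own at offset 1 and computes $\operatorname{sign}(\xi-1/2)$. In total we use $s(m_1-r)+r\le M_0$ input channels. With pixels in $\{0,1\}$, we can set the control units and the hub of layer 1 independently at each position. Unspecified pixels are 0. Our inputs will make at most one data unit of layer 1 fire.

*Gates.* Write each activation as $2e-1$ with $e\in\{0,1\}$. The sum of the weights of a channel does not depend on the position. By choosing its normalization, we can therefore make the channel fire exactly when $\sum we$ reaches any prescribed threshold.

The control channels hold $5\nu$ bits at each position, each bit in four copies. Using the copies, a bit can be given total weight $-4$, $0$ or $4$. We give it weight $0$ at all offsets other than 1. For any conjunction of literals in distinct control bits of the parent, the control contribution can then be made equal to a constant minus $4U$, where $U$ is the number of violated literals.

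Suppose that at most one data unit fires in the previous layer. Since $\psi_l(u,\cdot)$ is injective, the data contribution $\zeta$ to a unit is a single weight or zero, so $\zeta\in\{-1,0,1\}$. We use two rules.

- A control unit fires when $\zeta-4U\ge-2$, that is, when its conjunction holds.
- A data unit fires when $\zeta-4U\ge1$, that is, when its conjunction holds and $\zeta=1$.

Weights from data channels to the hub are $+1$ at offset 1 and $-1$ at other offsets. Weights from the hub to free channels, and from data channels to control channels, are all $+1$.

*Control bits.* The bits at a position form two *tickets*, numbered 0 and 1, and an *address*. A ticket has a layer field and a channel field, of $\nu$ bits each. The address has $\nu$ bits.

Tickets are copied from the parent. In layer $l$, the address equals the channel field of ticket $(l+1)\bmod2$ if the layer field of that ticket is $l+1$. Otherwise the address is 0. For $l\ge2$, each of these bits is a conjunction of literals in the parent's tickets. In layer 1, the input sets the tickets and the corresponding address.

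The conjunction of data channel $j$ says that the address of the parent is $j$. When it holds, we call the unit *selected*.

To *prescribe* a unit $(j,u)$ in layer $l\ge2$, set ticket $l\bmod2$ to $(l,j)$ at the ancestor of $u$ in $P_1$. At all other positions set it to $(l,\max_im_i)$, which names no data channel. Then $(j,u)$ is the only selected unit of layer $l$. With two tickets, we can prescribe units in two consecutive layers. Unused tickets are set to $(0,0)$. In any layer $l\ge2$ without a prescription, the selected units are exactly the hubs.

*Induction.* We check that at most one data unit fires in each layer, which justifies the gate rules layer by layer. This is clear in a prescribed layer. In any other layer $l\ge2$, the hub at $u$ fires exactly when a data unit fires at the parent of $u$. This happens for at most one $u$.

*Inputs.* For (1), feed $\xi$ to the filter at position $u_1$ and prescribe nothing. If the filter fires, so do the hubs at $u_2,\dots,u_H$. Otherwise no data unit fires.

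For (2), consider the free weight $w_l(j,i,o)$ and let $u'=\psi_l(u_l,o)$. We first make $(i,u')$ fire in layer $l-1$. If $l=2$, feed filter $i$ a firing point at position $u'$. If $l\ge3$, fire the first-layer hub at the ancestor of $u'$ and prescribe $(i,u')$ in layer $l-1$; the hubs carry the signal to that unit. In both cases, also prescribe $(j,u_l)$ in layer $l$.

The unit $(j,u_l)$ receives $\zeta=w_l(j,i,o)$, so it fires exactly when this weight is $+1$. If it fires, the state is $j$ when $l=H$ and $0$ when $l<H$. Otherwise the state is $\varnothing$.

For (3), fire the first-layer hub at $u_1$ and prescribe $(j,u_H)$ in layer $H$. To obtain the state $\varnothing$, fire no data unit in layer 1. ∎

The freedom in the normalization is not essential in this lemma. The sum $z_l(k,u)$ has fixed parity, so its threshold can be taken even. With identity normalization, a sufficiently large even number of dead channels supplies any even offset.

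**Choice of the filters.** We give a list of at least $e^\varphi16^{-s}$ candidates for each free filter. No candidate fires on $0$, and each fires on some point. Each can be identified by at most $q_0$ adaptive questions of the form "does it fire on $\xi$?".

In the quantized scenario, take the non-constant threshold functions that do not fire on 0. Threshold functions on a finite set are closed under negation, so there are $N_A(s)/2-1\ge N_A(s)/4$ candidates. Asking about all $Q^s$ points identifies the candidate and provides a firing point.

In the margin scenario, let $G$ be the largest power of two not exceeding $1/(8\gamma)$. Take the $G^s\ge(16\gamma)^{-s}$ filters $\operatorname{sign}(\langle\theta,\xi\rangle-1)$ with
$$\theta_i\in\Big\{1+\frac{2j-1}{2G}:\ j\in[G]\Big\}.$$
Let $\mathbf e_i$ be the $i$-th basis vector. For an integer $0\le j<G$, the point $\xi=\mathbf e_i/(1+j/G)$ tests whether $\theta_i>1+j/G$. Bisection identifies the filter in $s\log_2G\le q_0$ questions, and $j=0$ gives a firing point. At these points and at $0$, the affine form has modulus at least $1/(4G)$. Its coefficients are bounded by 2, so the margin is at least $1/(8G)\ge\gamma$.

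**Choice of the head.** In layer $L-1$ we use $d-1$ channels, numbered $0,\dots,d-2$, at position $u_{L-1}$. They give total weight zero to every control bit. Channel 0 has weight $+1$ from all data channels. Channel $k\ge1$ has weight $+1$ from data channel $k$ and $-1$ from the other data channels. The remaining weights of this layer are fixed arbitrarily.

Let $Z_k$ be $z_{L-1}(k,u_{L-1})$ minus its value in state $\varnothing$. On the inputs of Lemma 4.4,
$$Z_0=2\cdot\mathbb 1\{\text{state}\ne\varnothing\},\qquad Z_0+Z_k=4\cdot\mathbb 1\{\text{state}=k\}\quad(k\ge1).$$

Choose $\eta_\varnothing\in[0.2,0.4]$ and $\eta_0,\dots,\eta_{d-2}\in[0.6,0.8]$, and put $\vartheta_j=\log\frac{(K-1)\eta_j}{1-\eta_j}$. Give class 1 the logit
$$\vartheta_\varnothing+\frac{\vartheta_0-\vartheta_\varnothing}2Z_0+\sum_{k=1}^{d-2}\frac{\vartheta_k-\vartheta_0}4(Z_0+Z_k),$$
and give the other classes the logit 0. Label 1 then has probability $\eta_j$ in state $j\in\{\varnothing,0,\dots,d-2\}$, and probability $\eta_0$ in the remaining states.

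This head has at most $d$ non-zero coefficients. We have $|\vartheta_k-\vartheta_0|\le1$, $|\vartheta_0-\vartheta_\varnothing|\le3$ and $|\vartheta_\varnothing|\le\log K+2$. The coefficients of the features thus have total modulus at most $d$, and
$$\|v\|_1\le d+dn_{L-1}+\log K+2\le(D\bar S)^2.$$
The network therefore belongs to the class.

Let $T_1=\lfloor T/(2d)\rfloor$. Since $d\le q$, we have $T_1\ge T/(4d)$. Restrict each of the $d$ parameters $\eta_j$ to a grid of spacing $2/\sqrt{T_1}$ in its interval, with at least $\sqrt{T_1}/10$ points. Let $\mathcal G$ consist of all choices of free filters, free weights and grid points. Then
$$\log|\mathcal G|\ge p'\log2+(m_1-r)(\varphi-s\log16)+d\log\frac{\sqrt{T_1}}{10}.\tag{5}$$

**Choice of the inputs.** The rule has two phases.

In the first phase, it identifies the free filters with inputs of type (1), and then the free weights with inputs of type (2). This takes at most $q$ questions, each asking whether the state differs from $\varnothing$. Each question is repeated $T_0=\lceil50\log(2q)\rceil$ times, and is answered positively if label 1 appears more than half of the time. If the answers match no candidate filter, the rule continues with an arbitrary candidate. This phase lasts at most $qT_0\le T/2$ rounds.

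Label 1 has probability at most $0.4$ in state $\varnothing$ and at least $0.6$ in the other states. By Hoeffding's inequality, given that all earlier answers are correct, the next is wrong with probability at most $e^{-T_0/50}\le1/(2q)$. All answers are therefore correct with probability at least $1/2$.

In the second phase, the rule presents each of the $d$ states $\varnothing,0,\dots,d-2$ for $T_1$ rounds, using inputs of type (3). By Chebyshev's inequality, the frequency of label 1 in block $j$ differs from $\eta_j$ by less than $1/\sqrt{T_1}$ with probability at least $3/4$. These events are independent of each other and of the first phase. Any remaining rounds use the input of type (3) with state $\varnothing$.

Let $E_{\mathbf w}$ be the event that all answers are correct for $\mathbf w$ and that all $d$ frequencies are this accurate. Then $\mathbb P_{\mathbf w}(E_{\mathbf w})\ge\frac12(3/4)^d$. The answers determine the filters and free weights, and the frequencies determine the grid points, so these events are disjoint. The margin bounds above show that the pairs are admissible. Lemma 4.3 and (5) now give
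$$V_T\ge p'\log2+(m_1-r)(\varphi-s\log16)+\frac d2\log T-d\log(27\sqrt d)-\log2,$$
which is the required lower bound. ∎

#### 4.2.3 Proof of Corollary 3.4

Put $\varepsilon=r/\min_{l\le L-2}m_l$. Then $m_1-r\ge(1-\varepsilon)m_1$ and
$$p'\ge(1-\varepsilon)^2\big(\bar p-\kappa_{L-1}m_{L-1}m_{L-2}\big)=(1-o(1))\,\bar p.$$
Both remainders in Theorem 3.3 are $O(\bar S\log(D\bar S))=o(\bar p)$, so the two bounds are asymptotically equal. The upper bound is attained by the mixture, whose prior depends only on $A$ and on the geometry fixed in Section 2.1. ∎
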